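\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Skew}{skew}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Cay}{Cay}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Exact Lipschitz constants and interpolation error bounds\\
for the polar-light retraction on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

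\begin{document}
\maketitle

\begin{abstract}
When data on the Stiefel manifold $\St(n,p)$ are interpolated in local coordinates, the Lipschitz constant of the retraction controls how much the error can grow on the way back to the manifold. For the polar-light retraction under the Euclidean metric, Jensen and Zimmermann showed that a coordinate error $\delta<2/3$ causes a geodesic error of at most $2\arcsin(3\delta/2)$.

We determine the exact global Lipschitz constant of this retraction, and of its variant based on the Cayley transformation, for all $n>p\ge2$ and every metric of the $\beta$-family. Under the Euclidean metric it is $1$, so the geodesic error is at most $\delta$ for every $\delta$. Under the canonical metric it is approximately $1.0765$. In general it is a piecewise algebraic function of $\beta$ that exceeds $1$ whenever $\beta\ne1$. For $\beta<1$, a modification of the retraction restores the constant $1$ and keeps a closed-form inverse. For the Cayley retraction, the constant is $1$ under the canonical metric and lies between $\sqrt{9/8}$ and $9/8$ under the Euclidean metric.

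As an application, we bound the Euclidean error of Lagrange and Hermite interpolation of any order in polar-light coordinates, for sufficiently smooth curves at spectral distance less than $1/2$ from the anchor. The bound uses only derivatives of the sampled curve, and its constants do not depend on $n$ or $p$.
\end{abstract}

\section{Introduction}

Curves of column-orthogonal matrices arise, for instance, as reduced bases of parameter-dependent models. To recover such a curve from samples, one maps the samples from the Stiefel manifold $\St(n,p)=\{U\in\R^{n\times p}:U^TU=I_p\}$ to a tangent space, interpolates there, and returns to the manifold by a retraction. The error in the tangent space is a classical subject. The geometric question is how much the retraction can enlarge it.

For the Riemannian exponential, this question is answered in terms of curvature in \cite{Z20,JVVV}. The convergence order of a retraction-based Hermite scheme is established in \cite{SK}, and local coordinates on the Grassmann manifold are analyzed in \cite{JZgr}. The work closest to ours is that of Jensen and Zimmermann \cite{JZ}. Their main theorem concerns the polar-light retraction $\varphi$ of \cite{JZpl}. It states that the geodesic distance $\dist_1$ of the Euclidean metric satisfies
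\begin{equation}\label{eq:old}
\dist_1(\varphi(X),\varphi(Y))\le 2\arcsin\bigl(\tfrac32\|X-Y\|_F\bigr)
\qquad\text{if }\|X-Y\|_F<\tfrac23
\end{equation}
\cite[Theorems 3.6 and 3.11]{JZ}. The amplification factor in this bound is at least $3$. For the Cayley retraction they obtain the asymptotic factor $2$ \cite[Theorem 3.13]{JZ}.

Two results from optimization bear on these constants. Li et al.\ \cite[Lemma 1]{Li} identify the classical polar retraction with a projection onto a convex set. As we explain in Section~\ref{sec:cond}, their argument carries over to $\varphi$. Together with the comparison of metrics in \cite{MAM}, it gives the factor $\max\{\beta^{1/2},\beta^{-1/2}\}$ under the $\beta$-metric of \cite{HML}, where $\beta=1$ is the Euclidean and $\beta=\frac12$ the canonical metric. For the Cayley retraction, a lemma of Kume and Yamada \cite[Lemma H.2]{KY} amounts to the Euclidean factor $\sqrt2$ in the present normalization.

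\emph{Original contribution.}
Our main result, Theorem~\ref{thm:main}, gives the smallest constant $L$ such that
\[
\dist_\beta(\varphi(X),\varphi(Y))\le L\,\|X-Y\|_\beta\qquad\text{for all }X,Y,
\]
for every $\beta>0$ and all $n>p\ge2$. For $\beta=1$, it replaces the right-hand side of \eqref{eq:old} by $\|X-Y\|_F$ and removes the restriction on $X-Y$. For every $\beta\neq1$, the constant lies strictly between $1$ and the factor given by the projection argument. The proof splits the differential into blocks of size at most three. A convexity argument then shows that the worst block belongs to one of two one-parameter families, on which the maximization can be done exactly.

Several complements accompany this result. Near the anchor, we prove a Euclidean lower bound that matches the upper bound to leading order. For each $\beta<1$, we modify $\varphi$ so that it becomes nonexpansive. For the Cayley retraction, we prove nonexpansiveness under the canonical metric and lower the Euclidean factor to $9/8$. We also find the sharp spectral radii of the normal neighborhoods on which the two inverse retractions exist. Finally, we derive an interpolation bound in terms of the sampled curve itself.

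\emph{Organization:}
Section~\ref{sec:back} fixes the setting. Section~\ref{sec:err} contains the error analysis, and Section~\ref{sec:herm} applies it to interpolation. Section~\ref{sec:concl} summarizes the results and states what is left open.

\section{Background}\label{sec:back}

Throughout, $n>p\ge2$. We write $\Skew(p)$ for the real skew-symmetric $p\times p$ matrices, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $|\cdot|$ for the length of a vector, and $e_i$ for the standard basis vectors. The matrix exponential and principal logarithm are $\exp$ and $\log$, and $\Cay(A)=(I-A)^{-1}(I+A)$.

\subsection{The Stiefel manifold}

Let $[U\ U_\perp]\in O(n)$. A tangent vector at $U\in\St(n,p)$ has the form $\xi=UA+U_\perp B$ with $A\in\Skew(p)$ and $B\in\R^{(n-p)\times p}$. For $\beta>0$, the $\beta$-metric \cite{HML,MAM} is given by
\[
\|\xi\|_\beta^2=\beta\|A\|_F^2+\|B\|_F^2 .
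\]
Its geodesic distance is $\dist_\beta$. We abbreviate
\[
\gamma=2\beta .
\]
The maps $U\mapsto QUV$ with $Q\in O(n)$ and $V\in O(p)$ are isometries for every $\beta$. We therefore place the anchor at $E=\left[\begin{smallmatrix}I_p\\0\end{smallmatrix}\right]$. The tangent space $\cX$ at $E$ consists of the matrices $X=\left[\begin{smallmatrix}A\\B\end{smallmatrix}\right]$, also written $X=(A,B)$. By \cite[Theorem 2.1]{MAM}, the Riemannian exponential at $E$ is
\begin{equation}\label{eq:Exp}
\Exp^\beta(A,B)=\exp\begin{bmatrix}2\beta A&-B^T\\B&0\end{bmatrix}E\,\exp((1-2\beta)A).
\end{equation}

\subsection{The polar-light retraction}

We treat both variants from \cite{JZpl} at once. Let
\[
\rho(A)=\exp(A)\qquad\text{or}\qquad\rho(A)=\Cay(\tfrac12A),
\]
with $\rho^{-1}(R)=\log R$ or $\rho^{-1}(R)=2(R+I)^{-1}(R-I)$, respectively. The retraction is
\begin{equation}\label{eq:phi}
\varphi:\cX\to\St(n,p),\qquad
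\varphi(A,B)=\begin{bmatrix}\rho(A)\\B\end{bmatrix}(I+B^TB)^{-1/2}.
\end{equation}
Split $U$ into its upper $p\times p$ block $U_1$ and the remaining block $U_2$. Let $\cD$ be the open set of those $U\in\St(n,p)$ for which $U_1$ is nonsingular and the orthogonal factor $R$ of the polar decomposition $U_1=RS$ has no eigenvalue $-1$. The chart
\[
\psi:\cD\to\cX,\qquad\psi(U)=\bigl(\rho^{-1}(R),\,U_2S^{-1}\bigr)
\]
satisfies $\varphi\circ\psi=\mathrm{id}_{\cD}$. Moreover, $\varphi$ maps $\{(A,B):\|A\|_2<\pi\}$ diffeomorphically onto an open subset of $\cD$, with inverse $\psi$ \cite[Lemma 3.1 and Section 3.3]{JZpl}.

\subsection{The Cayley retraction}

At the anchor $E$, the Cayley retraction \cite{WY} is
\begin{equation}\label{eq:cay}
\cR(X)=\Cay\bigl(\tfrac12\Xi(X)\bigr)E,\qquad
\Xi(A,B)=\begin{bmatrix}A&-B^T\\B&0\end{bmatrix}.
\end{equation}
Its closed-form inverse is defined at $U$ when $I+U_1$ is nonsingular \cite[Section 2.3]{JZ}.

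\subsection{Conditioning and the polar decomposition}\label{sec:cond}

For a smooth map $f:\cX\to\St(n,p)$, let $\|df_X\|_\beta$ be the operator norm of the differential, with the $\beta$-norm on both sides. This is the absolute condition number at $X$. We have
\begin{equation}\label{eq:lip}
\Lip_\beta(f):=\sup_{X\ne Y}\frac{\dist_\beta(f(X),f(Y))}{\|X-Y\|_\beta}
=\sup_X\|df_X\|_\beta .
\end{equation}
Indeed, measuring the length of the curve $t\mapsto f(X+t(Y-X))$ gives ``$\le$'', and letting $Y\to X$ along a line gives ``$\ge$''. Since this curve lies on the manifold, no conversion from chords to arcs is needed. We call $f$ \emph{nonexpansive} if $\Lip_\beta(f)\le1$. A retraction has $df_0=\mathrm{id}$, so its constant is at least $1$.

The polar factor of a matrix whose singular values are all at least $1$ is its Frobenius projection onto the convex set $\{Z:\|Z\|_2\le1\}$, and such a projection is nonexpansive. This is the argument of \cite[Lemma 1]{Li}. It applies to the first factor in \eqref{eq:phi}, and with Lemma~\ref{lem:rho} below it gives $\Lip_1(\varphi)=1$. The norm comparison $\min\{1,\beta\}\|\xi\|_1^2\le\|\xi\|_\beta^2\le\max\{1,\beta\}\|\xi\|_1^2$ used in \cite[Section 3]{MAM} then yields
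\begin{equation}\label{eq:baseline}
\Lip_\beta(\varphi)\le\max\{\beta^{1/2},\beta^{-1/2}\}.
\end{equation}
We use \eqref{eq:baseline} only as a benchmark.

\section{Error analysis and exact Lipschitz constants}\label{sec:err}

\subsection{The differential in polar-light coordinates}

We first isolate the effect of $\rho$. For $0\le r<\pi$, put $m(r)=\sin(r)/r$ in the exponential variant, with $m(0)=1$, and $m(r)=(1+r^2/4)^{-1}$ in the Cayley variant. Both functions are positive and decreasing. The following lemma is standard.

\begin{lemma}\label{lem:rho}
For $A,\dot A\in\Skew(p)$, the matrix $\Omega=\rho(A)^Td\rho_A[\dot A]$ is skew-symmetric and satisfies $\|\Omega\|_F\le\|\dot A\|_F$. If $A=0$, then $\Omega=\dot A$. If $\|A\|_2<\pi$, then $\|\Omega\|_F\ge m(\|A\|_2)\|\dot A\|_F$.
\end{lemma}

\begin{proof}
In the two variants,
\[
\Omega=\int_0^1\exp(-sA)\dot A\exp(sA)\,ds
\qquad\text{and}\qquad
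\Omega=(I+\tfrac12A)^{-1}\dot A(I-\tfrac12A)^{-1}.
\]
Diagonalize $A$ unitarily, with eigenvalues $\mathrm i\lambda_j$. In the first case, the $(j,k)$ entry of $\dot A$ is multiplied by a number of modulus $|\sin(\delta)/\delta|$, where $\delta=(\lambda_j-\lambda_k)/2$. In the second case the modulus is $(1+\lambda_j^2/4)^{-1/2}(1+\lambda_k^2/4)^{-1/2}$. All claims follow.
\end{proof}

Next we pass to the singular vectors of $B$, as is customary for polar factors \cite[Chapter 8]{H} and as is done for the symmetric factor in \cite[Lemma 3.4]{JZ}. If $n-p<p$, we append zero rows to $B$ and to its perturbation $D$. This only appends zero rows to $\varphi$ and its derivative, so no norm changes. Write the singular values of $B$ as $\tan\theta_i$ with $\frac\pi2>\theta_1\ge\dots\ge\theta_p\ge0$, and set $c_i=\cos\theta_i$ and $s_i=\sin\theta_i$.

\begin{lemma}\label{lem:blocks}
Let $U=\varphi(A,B)$ and $\dot U=d\varphi_{(A,B)}[(\dot A,D)]$, and let $\Omega$ be as in Lemma~\ref{lem:rho}. In suitable $\beta$-orthonormal coordinates, the linear map $(\Omega,D)\mapsto\dot U$ is block diagonal. Its blocks are scalars of the form $c_j$ or $c_j^2$ and, for each pair $i<j\le p$, the $3\times3$ matrix
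\begin{equation}\label{eq:M}
M=q\begin{bmatrix}1&a^T\\-b&I_2\end{bmatrix},\qquad
q=c_ic_j,\quad
a=\frac{\sqrt\gamma}{c_i+c_j}\begin{bmatrix}s_i\\s_j\end{bmatrix},\quad
b=\frac1{\sqrt\gamma}\begin{bmatrix}s_i/c_i\\s_j/c_j\end{bmatrix}.
\end{equation}
If $A=0$ and $B$ is diagonal with entries $\tan\theta_i$, then $M$ acts on $(\sqrt\gamma\,\Omega_{ij},D_{ij},-D_{ji})^T$.
\end{lemma}

\begin{proof}
Put $Z=\left[\begin{smallmatrix}\rho(A)\\B\end{smallmatrix}\right]=UG$ with $G=(I+B^TB)^{1/2}$, and let $B=\Gamma\Sigma V^T$ be a full singular value decomposition. Multiply $Z,\dot Z,U,\dot U$ by the fixed orthogonal matrices $\diag(V^T\rho(A)^T,\Gamma^T)$ on the left and $V$ on the right. This replaces $(\Omega,D)$ by $(V^T\Omega V,\Gamma^TDV)$ and preserves all $\beta$-norms. We may thus assume
\[
Z=\begin{bmatrix}I\\\Sigma\end{bmatrix},\qquad
\dot Z=\begin{bmatrix}\Omega\\D\end{bmatrix},\qquad G=\diag(1/c_i).
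\]
The columns of $U$ are $c_ie_i+s_ie_{p+i}$. As the $i$th column of $U_\perp$, take $-s_ie_i+c_ie_{p+i}$ for $i\le p$ and $e_{p+i}$ for $i>p$.

Write $\dot U=UW+U_\perp H$. We have $\dot Z=\dot UG+U\dot G$ with $W$ skew-symmetric and $\dot G$ symmetric. Hence
\[
WG+GW=U^T\dot Z-\dot Z^TU,\qquad H=U_\perp^T\dot ZG^{-1}.
\]
For $i,j\le p$, these equations read
\[
W_{ij}=c_ic_j\Bigl(\Omega_{ij}+\frac{s_iD_{ij}-s_jD_{ji}}{c_i+c_j}\Bigr),\qquad
H_{ij}=c_j(c_iD_{ij}-s_i\Omega_{ij}).
\]
In particular $H_{jj}=c_j^2D_{jj}$. For $i>p$ they give $H_{ij}=c_jD_{ij}$. For $i<j\le p$, the matrix $M$ therefore sends $(\sqrt\gamma\,\Omega_{ij},D_{ij},-D_{ji})^T$ to $(\sqrt\gamma\,W_{ij},H_{ij},-H_{ji})^T$. The coordinates are orthonormal because $\beta\|\Omega\|_F^2=\gamma\sum_{i<j}\Omega_{ij}^2$, and likewise for $W$.
\end{proof}

\subsection{From polar-light coordinates to the manifold}

The scalar blocks are at most $1$, so it remains to maximize $\|M\|_2$. For $q\in[0,1]$ and $\mu\ge0$, put
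\[
\ell(q,\mu)=\tfrac12\bigl(\mu+\sqrt{\mu^2+4q}\bigr).
\]
This function increases with $\mu$, and for $L>0$,
\begin{equation}\label{eq:ell}
\ell(q,\mu)-L\quad\text{has the same sign as}\quad L\mu+q-L^2 .
\end{equation}

\begin{lemma}\label{lem:char}
For the block \eqref{eq:M}, set $\mu=q|a-b|$ and
\[
w=q^2\det[a\ b]=\frac{q\,s_is_j(c_i-c_j)}{c_i+c_j}.
\]
Then
\begin{equation}\label{eq:chi}
\chi(z):=\det(zI-M^TM)=(z-q^2)\bigl((z-q)^2-\mu^2z\bigr)+w^2z .
\end{equation}
Consequently $\|M\|_2\le\ell(q,\mu)$, with equality if $c_j=1$ or $c_i=c_j$.
\end{lemma}

\begin{proof}
Put $N=M/q$ and $d=1/q$. Since $s_i^2/c_i=1/c_i-c_i$, we have $a^Tb=d-1$. Thus
\[
\det N=d,\qquad\adj N=\begin{bmatrix}1&-a^T\\b&dI_2-ba^T\end{bmatrix}.
\]
Let $\tau=2+|a|^2+|b|^2=2d+|a-b|^2$ and $v=\det[a\ b]$. Using $|a|^2|b|^2=(d-1)^2+v^2$, we find
\[
\|N\|_F^2=\tau+1,\qquad
\|\adj N\|_F^2=\tau-1+2d^2-2d(d-1)+|a|^2|b|^2=\tau+d^2+v^2 .
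\]
These two numbers and $d^2$ are the elementary symmetric functions of the eigenvalues of $N^TN$. Hence
\[
\det(xI-N^TN)=(x-1)(x^2-\tau x+d^2)+v^2x .
\]
Substituting $x=z/q^2$ and multiplying by $q^6$ gives \eqref{eq:chi}.

The larger root of $(z-q)^2-\mu^2z$ is $\ell(q,\mu)^2$, and $\ell(q,\mu)^2\ge q\ge q^2$. So $\chi(z)>0$ for $z>\ell(q,\mu)^2$. If $c_j=1$ or $c_i=c_j$, then $w=0$ and $\ell(q,\mu)^2$ is a root of $\chi$.
\end{proof}

The two cases of equality are also the extreme cases of the bound. This is the reason why an exact constant can be found.

\begin{lemma}\label{lem:convex}
Define
\[
\mu_1(q)=|1+q-\gamma q|\sqrt{\frac{1-q}{\gamma(1+q)}},\qquad
\mu_2(q)=|\beta-1|\sqrt{\frac{q(1-q)}{\beta}} .
\]
Then $\mu=\mu_1(q)$ if $c_j=1$, and $\mu=\mu_2(q)$ if $c_i=c_j$. In all cases, $\mu\le\max\{\mu_1(q),\mu_2(q)\}$.
\end{lemma}

\begin{proof}
The two identities follow by inserting $(c_i,c_j)=(q,1)$ and $(\sqrt q,\sqrt q)$ into \eqref{eq:M}. For fixed $q$, the quantity $y=(c_i+c_j)^2$ ranges over $[4q,(1+q)^2]$, and these two cases give the endpoints. Since $c_i^2+c_j^2=y-2q$,
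\[
|a-b|^2=\gamma\Bigl(\frac{2+2q}{y}-1\Bigr)+\frac1\gamma\Bigl(\frac{y-2q}{q^2}-2\Bigr)-2\Bigl(\frac1q-1\Bigr).
\]
This is a convex function of $y$, so it is largest at an endpoint.
\end{proof}

Let $z_\beta$ be the largest real root of
\begin{equation}\label{eq:cubic}
C_\beta(z)=z^3+(22\beta-6)z^2+(1-16\beta-4\beta^2)z+2\beta,
\end{equation}
and define
\begin{equation}\label{eq:L}
L_1(\beta)=\begin{cases}1/\sqrt{2\beta},&0<\beta\le\frac14,\\[2pt]\sqrt{z_\beta},&\beta>\frac14,\end{cases}
\qquad\qquad
L_2(\beta)=\frac{1+\beta}{2\sqrt\beta}.
\end{equation}

\begin{lemma}\label{lem:max}
For $k=1,2$, we have $\max_{0\le q\le1}\ell(q,\mu_k(q))=L_k(\beta)$. Both maxima equal $1$ for $\beta=1$ and exceed $1$ otherwise. Furthermore, $L_2\le L_1$ for $\beta\le1$, and $L_1\le L_2$ for $\beta\ge1$.
\end{lemma}

\begin{proof}
\emph{The case $k=2$.} For $L=L_2(\beta)$ we have $|\beta-1|/\sqrt\beta=2\sqrt{L^2-1}$, so
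\[
L^2-q-L\mu_2(q)=\Bigl(L\sqrt{1-q}-\sqrt{(L^2-1)q}\Bigr)^2 .
\]
This is nonnegative and vanishes at $q=L^2/(2L^2-1)\in(0,1]$. By \eqref{eq:ell}, the maximum is $L_2$. Clearly $L_2\ge1$, with equality only for $\beta=1$.

\emph{The case $k=1$.} Call the maximum $\Lambda$. The values at $q=0$ and $q=1$ are $\gamma^{-1/2}$ and $1$, so $\Lambda\ge\max\{\gamma^{-1/2},1\}$. Substitute $q=(1-t^2)/(1+t^2)$ with $t\in[-1,1]$. Then
\[
(1+t^2)\bigl(L\mu_1(q)+q-L^2\bigr)=\max\{f_L(t),f_L(-t)\},
\]
where
\[
f_L(t)=L\sqrt\gamma\,t^3-(1+L^2)t^2+\frac{L(2-\gamma)}{\sqrt\gamma}\,t+1-L^2 .
\]
By \eqref{eq:ell}, $\Lambda\le L$ if and only if $f_L\le0$ on $[-1,1]$. For $L=\gamma^{-1/2}$,
\[
\gamma f_L(t)=(1-t)^2(\gamma t+\gamma-1).
\]
Thus $\Lambda=\gamma^{-1/2}$ exactly when $\gamma\le\frac12$, that is, when $\beta\le\frac14$.

Let $\beta>\frac14$. Then $\Lambda>\gamma^{-1/2}$, so the maximum is attained at some $q>0$. Hence $f_\Lambda$ is nonpositive on $[-1,1]$ and vanishes at an interior point. That zero is multiple, so the discriminant of $f_\Lambda$ vanishes. With $z=\Lambda^2$, the discriminant is
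\begin{multline*}
\frac{(2-\gamma)^2z(1+z)^2-4(2-\gamma)^3z^2}{\gamma}+4(1+z)^3(1-z)\\
-27\gamma z(1-z)^2+18(2-\gamma)z(z^2-1)=-\frac4\gamma(\gamma z-1)\,C_\beta(z).
\end{multline*}
As $\gamma z>1$, the number $\Lambda^2\ge1$ is a root of $C_\beta$. Now $C_\beta(0)=2\beta>0$ and $C_\beta(1)=-4(1-\beta)^2$. For $\beta\ne1$, the cubic therefore has one root in each of $(-\infty,0)$, $(0,1)$ and $(1,\infty)$, and $\Lambda^2=z_\beta>1$. For $\beta=1$, we have $C_1(z)=(z-1)(z^2+17z-2)$, and $\Lambda^2=z_1=1$.

\emph{Comparison.} If $\beta\le1$, then $1+q-\gamma q\ge(1-\beta)(1+q)\ge0$. Hence
\[
\mu_1(q)^2\ge\frac{(1-\beta)^2(1-q)}{\beta}\cdot\frac{1+q}{2}\ge\mu_2(q)^2,
\]
and $L_1\ge L_2$. Now let $\beta\ge1$. If $\gamma q\ge1+q$, then $|1+q-\gamma q|\le2q(\beta-1)$, so $\mu_1(q)^2\le\frac{2q}{1+q}\mu_2(q)^2\le\mu_2(q)^2$. Otherwise $0<1+q-\gamma q\le1-q$, so $\mu_1(q)\le1-q$, and \eqref{eq:ell} gives $\ell(q,\mu_1(q))\le1$. In both cases $\ell(q,\mu_1(q))\le L_2$.
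\end{proof}

These lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
Let $n>p\ge2$ and $\beta>0$, and let $\varphi$ be either variant of the polar-light retraction \eqref{eq:phi}. The smallest constant $L$ such that
\[
\dist_\beta(\varphi(X),\varphi(Y))\le L\,\|X-Y\|_\beta\qquad\text{for all }X,Y\in\cX
\]
is
\[
\Lip_\beta(\varphi)=
\begin{cases}
\dfrac1{\sqrt{2\beta}},&0<\beta\le\frac14,\\[10pt]
\sqrt{z_\beta},&\frac14<\beta\le1,\ \text{ or }\ \beta>1\text{ and }n=p+1,\\[6pt]
\dfrac{1+\beta}{2\sqrt\beta},&\beta>1\text{ and }n\ge p+2,
\end{cases}
\]
where $z_\beta$ is the largest real root of \eqref{eq:cubic}. This constant equals $1$ if and only if $\beta=1$.
\end{theorem}

\begin{proof}
We use \eqref{eq:lip}. By Lemma~\ref{lem:rho}, $\|(\Omega,D)\|_\beta\le\|(\dot A,D)\|_\beta$. Lemmas~\ref{lem:blocks}--\ref{lem:max} then give $\|d\varphi_X\|_\beta\le\max\{L_1,L_2\}$ for every $X$. If $n=p+1$, then $B$ has rank at most one. In that case $c_j=1$ in every block \eqref{eq:M}, and the bound improves to $L_1$.

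For the lower bounds, take $A=0$, so that $\Omega=\dot A$, and fix $q\in(0,1)$. First let the only nonzero entry of $B$ be $B_{11}=\tan\theta$, where $\cos\theta=q$. By Lemmas~\ref{lem:char} and~\ref{lem:convex}, the block of the pair $(1,2)$ has norm $\ell(q,\mu_1(q))\ge\sqrt q>q$. This block is the direct sum of a $2\times2$ matrix and the scalar $q$. Its norm is therefore attained in a direction involving only $\dot A_{12}=-\dot A_{21}$ and $D_{12}$. Such a direction uses no appended row, so $\Lip_\beta(\varphi)\ge\ell(q,\mu_1(q))$.

If $n\ge p+2$, let instead the nonzero entries of $B$ be $B_{11}=B_{22}=\tan\theta$, where $\cos^2\theta=q$. The block of the pair $(1,2)$ now has norm $\ell(q,\mu_2(q))$ and involves only the first two rows of $D$.

Taking suprema over $q$ gives $\Lip_\beta(\varphi)=L_1$ for $n=p+1$ and $\Lip_\beta(\varphi)=\max\{L_1,L_2\}$ for $n\ge p+2$. The stated formula and the last claim follow from \eqref{eq:L} and Lemma~\ref{lem:max}.
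\end{proof}

\begin{corollary}\label{cor:two}
For all $X,Y\in\cX$,
\begin{align}
\dist_1(\varphi(X),\varphi(Y))&\le\|X-Y\|_F,\label{eq:eucl}\\
\dist_{1/2}(\varphi(X),\varphi(Y))&\le\sqrt{z_{1/2}}\;\|X-Y\|_{1/2},\notag
\end{align}
where $z_{1/2}$ is the largest root of $z^3+5z^2-8z+1$ and $\sqrt{z_{1/2}}\approx1.0765$. Both constants are optimal. For $\rho=\exp$, equality in \eqref{eq:eucl} occurs at every separation $\|X-Y\|_F\le\pi\sqrt{2\lfloor p/2\rfloor}$.
\end{corollary}

\begin{proof}
Only the last claim remains. Let $k=\lfloor p/2\rfloor$ and $\theta\in[0,\pi]$. Take $Y=0$ and $X=(A,0)$, where $A$ has $k$ diagonal blocks $\left[\begin{smallmatrix}0&-\theta\\\theta&0\end{smallmatrix}\right]$ and is zero elsewhere. Along any curve from $E$ to $\varphi(X)$, each of the first $2k$ columns travels at least the distance $\theta$ on the unit sphere. By Minkowski's inequality, the curve has length at least $\theta\sqrt{2k}=\|X\|_F$.
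\end{proof}

\begin{remark}
The benchmark \eqref{eq:baseline} is strict for every $\beta\ne1$. This is immediate for $\beta\le\frac14$, and it follows from $L_1\le L_2<\sqrt\beta$ for $\beta>1$. For $\frac14<\beta<1$, we have
\[
\beta^3C_\beta(1/\beta)=(1-\beta)(1-5\beta+18\beta^2+2\beta^3)>0,
\]
so $z_\beta<1/\beta$.
\end{remark}

\begin{remark}
The Riemannian exponential $\Exp^1$ does not satisfy \eqref{eq:eucl}, because the Euclidean metric has planes of negative curvature \cite{ZS}. Indeed, the second fundamental form at $E$ is $-\frac12E(\xi^T\eta+\eta^T\xi)$. For $\xi=e_{p+1}e_1^T$ and $\eta=e_{p+1}e_2^T$, the Gauss equation gives the sectional curvature $-\frac12$. The Jacobi field expansion then yields $\|d(\Exp^1)_{t\xi}[\eta]\|_F=1+t^2/12+O(t^3)$.
\end{remark}

\subsection{Mapping to polar-light coordinates}

The same blocks control the chart $\psi$. In this subsection the metric is Euclidean. Note that $c_1=(1+\|B\|_2^2)^{-1/2}$ is the smallest singular value of $U_1$.

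\begin{lemma}\label{lem:inv}
Let $\|A\|_2<\pi$ and $U=\varphi(A,B)$. Then the Euclidean condition number of $\psi$ satisfies
\[
\frac1{c_1^2}\le\|d\psi_U\|\le\frac1{m(\|A\|_2)\,c_1^2}.
\]
\end{lemma}

\begin{proof}
The scalar block $c_1^2$, which acts on $D_{11}$, gives the lower bound. For the upper bound it suffices, by Lemmas~\ref{lem:rho} and~\ref{lem:blocks}, to show that the singular values of the block \eqref{eq:M} are at least $c_i^2$. Recall that $c_i\le c_j$.

For $\beta=1$, Lemma~\ref{lem:convex} gives $\mu\le1-q$. Also $(z-q)^2-(1-q)^2z=(q^2-z)(1-z)$. For $0\le z\le c_i^4\le q^2$, formula \eqref{eq:chi} therefore implies
\[
-\chi(z)\ge g(z):=(q^2-z)^2(1-z)-w^2z .
\]
The function $g$ is strictly decreasing on $[0,c_i^4]$, and
\[
g(c_i^4)=\frac{c_i^4(c_j-c_i)^2}{(c_i+c_j)^2}\Bigl((c_i+c_j)^4(1-c_i^4)-q^2s_i^2s_j^2\Bigr)\ge0,
\]
since $(c_i+c_j)^4\ge16q^2$ and $1-c_i^4\ge s_i^2$. Thus $\chi$ has no root in $[0,c_i^4)$.
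\end{proof}

\begin{theorem}\label{thm:lower}
Let $X,Y\in\cX$ and suppose that $r=\|X\|_2+\|X-Y\|_F<\pi$. Then
\[
\frac{m(r)}{1+r^2}\,\|X-Y\|_F\le\dist_1(\varphi(X),\varphi(Y))\le\|X-Y\|_F .
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:eucl}. Let $\delta=\|X-Y\|_F>0$, and let $\mathcal B\subset\cX$ be the closed Frobenius ball with center $X$ and radius $\delta$. On $\mathcal B$ we have $\|A\|_2,\|B\|_2\le r$, so $\varphi$ is a diffeomorphism on a neighborhood of $\mathcal B$. Every curve from $\varphi(X)$ to $\varphi(Y)$ thus has an initial segment that lies in $\varphi(\mathcal B)$ and ends on $\varphi(\partial\mathcal B)$. The image of this segment under $\psi$ has length at least $\delta$. By Lemma~\ref{lem:inv}, the segment itself has length at least $m(r)\delta/(1+r^2)$.
\end{proof}

Near the anchor, the manifold error and the coordinate error therefore agree up to a factor $1-O(r^2)$, uniformly in $n$ and $p$.

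\subsection{A nonexpansive variant for $\beta<1$}

There is a structural reason why $\beta=1$ is singled out in Theorem~\ref{thm:main}. If a retraction $f$ is nonexpansive, then $X\mapsto\|df_X[\dot X]\|_\beta^2$ is maximal at $X=0$ for every $\dot X$. The first derivatives of the pulled-back metric then vanish at $0$, and so do its Christoffel symbols. Hence $f$ is of second order for that metric.

Second-order accuracy for a prescribed $\beta$ can be obtained by a quadratic correction of the argument \cite[Section 5.4]{PG}. To obtain the stronger, global property, we move part of $A$ into a right factor, as in \eqref{eq:Exp}. The estimate below is the one underlying Cheeger's deformation of metrics \cite{Ch}.

\begin{proposition}\label{prop:twist}
Let $0<\beta<1$ and $\rho=\exp$. The retraction
\[
\varphi^\beta(A,B)=\varphi(\beta A,B)\exp((1-\beta)A)
\]
satisfies $\Lip_\beta(\varphi^\beta)=1$. It maps $\{\|A\|_2<\pi\}$ bijectively onto $\cD$, with inverse
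\[
U\mapsto\bigl(A,\,B'\exp((\beta-1)A)\bigr),\qquad(A,B')=\psi(U).
\]
\end{proposition}

\begin{proof}
Put $Q=\exp((1-\beta)A)$. Since $Q$ is orthogonal, \eqref{eq:phi} gives $\varphi^\beta(A,B)=\varphi(A,BQ)$. This proves the statement on the inverse and shows that $d\varphi^\beta_0=\mathrm{id}$.

Let $U=\varphi(\beta A,B)$, and write its derivative in the direction $(\dot A,D)$ as $UW+U_\perp H$. By \eqref{eq:eucl},
\[
\|W\|_F^2+\|H\|_F^2\le\beta^2\|\dot A\|_F^2+\|D\|_F^2 .
\]
The derivative of $UQ$ has the components $Q^TWQ+Q^T\dot Q$ and $HQ$, and $\|\dot Q\|_F\le(1-\beta)\|\dot A\|_F$ by Lemma~\ref{lem:rho}. By convexity of the square, the squared $\beta$-norm of this derivative is at most
\begin{align*}
\beta\bigl(\|W\|_F+(1-\beta)\|\dot A\|_F\bigr)^2+\|H\|_F^2
&\le\|W\|_F^2+\beta(1-\beta)\|\dot A\|_F^2+\|H\|_F^2\\
&\le\beta\|\dot A\|_F^2+\|D\|_F^2 .\qedhere
\end{align*}
\end{proof}

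\subsection{Conditioning of the Cayley retraction}

\begin{theorem}\label{thm:cay}
Let $\beta>0$ and $\lambda=(1+2\beta)^2/(8\beta)$. The retraction \eqref{eq:cay} satisfies
\[
\sqrt\lambda\le\Lip_\beta(\cR)\le\lambda .
\]
In particular, $\cR$ is nonexpansive if and only if $\beta=\frac12$, and
\[
\dist_1(\cR(X),\cR(Y))\le\tfrac98\|X-Y\|_F\qquad\text{for all }X,Y\in\cX .
\]
\end{theorem}

\begin{proof}
Note that $\lambda=(1+\gamma)^2/(4\gamma)$. Put $\Xi=\Xi(X)$, $\dot\Xi=\Xi(\dot X)$, $K=(I-\frac12\Xi)^{-1}$ and $Q=\Cay(\frac12\Xi)=2K-I$. Then $N:=Q^T\dot Q=K^T\dot\Xi K$. Partition $N$ like $\Xi$. The derivative $\dot U=\dot QE$ satisfies
\[
\|\dot U\|_\beta^2=\beta\|N_{11}\|_F^2+\|N_{21}\|_F^2 .
\]
With $T=\diag(\gamma^{1/4}I_p,\gamma^{-1/4}I_{n-p})$, we have $\|\dot X\|_\beta^2=\frac12\|T\dot\Xi T\|_F^2$ and $\|\dot U\|_\beta^2\le\frac12\|TNT\|_F^2$. Since $TNT=J(T\dot\Xi T)J^T$ for $J=TK^TT^{-1}$, it follows that
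\[
\|\dot U\|_\beta\le\|J\|_2^2\,\|\dot X\|_\beta .
\]
Let $x\in\R^n$ and $y=K^Tx$. Then $x=y+\frac12\Xi y$, so $x^Ty=|y|^2$. Split $x$ and $y$ into blocks of lengths $p$ and $n-p$. Expanding the squares and using $x^Ty=|y|^2$ gives
\[
\lambda\bigl(\gamma|x_1|^2+|x_2|^2\bigr)-\bigl(\gamma|y_1|^2+|y_2|^2\bigr)
=\Bigl|y_1-\frac{1+\gamma}2x_1\Bigr|^2+\gamma\Bigl|y_2-\frac{1+\gamma}{2\gamma}x_2\Bigr|^2\ge0 .
\]
This says that $|Ty|^2\le\lambda|Tx|^2$. Hence $\|J\|_2^2\le\lambda$, which proves the upper bound.

For the lower bound, let $A=0$, $B_{11}=2(\gamma-1)/(\gamma+1)$, and let the other entries of $B$ vanish. Then $K^Te_2=e_2$, and $K^Tx=y$ for
\[
x=2e_1+2\gamma e_{p+1},\qquad y=(1+\gamma)(e_1+e_{p+1}).
\]
The direction $\dot\Xi=xe_2^T-e_2x^T$ has the form required in \eqref{eq:cay} and gives $N=ye_2^T-e_2y^T$. Thus $\|\dot X\|_\beta^2=4\gamma(1+\gamma)$ and $\|\dot U\|_\beta^2=(1+\gamma)^3=\lambda\|\dot X\|_\beta^2$.
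\end{proof}

\subsection{Domains of the inverse retractions}

The estimates above apply to data that have coordinates. Under the canonical metric, \cite[Section 3.5]{JZ} shows that $\Exp^{1/2}(X)$ has polar-light coordinates for $\|X\|_2<\pi/6$ and Cayley coordinates for $\|X\|_2<\pi/4$. The Euclidean case is not treated there. The sharp radii turn out to be independent of the metric.

\begin{proposition}\label{prop:domain}
Let $\beta>0$ and $U=\Exp^\beta(X)$. If $\|X\|_2<\pi/2$, then $U\in\cD$. If $\|X\|_2<\pi$, then $I+U_1$ is nonsingular. Neither radius can be increased.
\end{proposition}

\begin{proof}
Let $U(t)=\Exp^\beta(tX)$. Differentiating \eqref{eq:Exp} shows that $\dot U(t)$ equals $X$ multiplied on both sides by orthogonal matrices. For a unit vector $x\in\R^p$, the curve $U(t)x$ thus moves on the unit sphere with speed at most $\|X\|_2$. If $\|X\|_2<\pi$, we conclude that
\[
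x^TU_1x=(Ex)^T(Ux)\ge\cos\|X\|_2>-1 .
\]
So $I+U_1$ is nonsingular. If $\|X\|_2<\pi/2$, then $x^TU_1x>0$ for all unit vectors $x$, and $U_1=RS$ is nonsingular. A unit vector with $Rx=-x$ would give $x^TU_1x=-x^TSx<0$. Hence $U\in\cD$.

For $X=\theta e_{p+1}e_1^T$, we have $U_1=\diag(\cos\theta,1,\dots,1)$. The values $\theta=\pi/2$ and $\theta=\pi$ show sharpness.
\end{proof}

\section{Hermite interpolation}\label{sec:herm}

Let $\mathcal I$ be a compact interval, $k\ge1$, and $F:\mathcal I\to\cD$ a $C^k$ curve with coordinates $X=\psi\circ F$. Fix nodes $t_1\le\dots\le t_k$ in $\mathcal I$, where a repeated node prescribes derivatives. Let $P$ be the polynomial of degree less than $k$ that interpolates $X$ at these nodes. Put
\[
\tilde F=\varphi\circ P,\qquad\omega(t)=\prod_{i=1}^k|t-t_i| .
\]
The Hermite--Genocchi formula for the interpolation error and Theorem~\ref{thm:main} give
\begin{equation}\label{eq:interp}
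\dist_\beta(F(t),\tilde F(t))\le\Lip_\beta(\varphi)\,\frac{\omega(t)}{k!}\max_{\mathcal I}\|X^{(k)}\|_\beta ,
\qquad t\in\mathcal I .
\end{equation}
No smallness of the error is required. For $\beta=1$, this is the vector space estimate with its constant unchanged.

The derivatives in \eqref{eq:interp} are those of the coordinate curve. The next theorem replaces them by derivatives of $F$, using the classical method of majorants.

\begin{theorem}\label{thm:apriori}
Let $F:\mathcal I\to\St(n,p)$ be a $C^k$ curve. Suppose that there are $r<\frac12$ and $\nu>0$ such that, on $\mathcal I$,
\[
\|F-E\|_2\le r,\qquad\|F^{(j)}\|_F\le j!\,\nu^j\quad(1\le j\le k).
\]
Then $F$ takes values in $\cD$, and for both variants of $\varphi$,
\[
\dist_1(F(t),\tilde F(t))\le\frac{(3-2r)^{k-1}}{(1-2r)^{k+1}}\,\nu^k\,\omega(t),\qquad t\in\mathcal I .
\]
\end{theorem}

\begin{proof}
Put $Z=F-E$. A \emph{word of degree $j$} is a product of $j$ factors $Z$ or $Z^T$ and of constant matrices of spectral norm at most $1$. We say that a series of words is \emph{dominated} by $\sum_jg_jz^j$ if, for each $j$, the absolute values of its coefficients of degree $j$ sum to at most $g_j$. Domination is compatible with sums and products.

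Let $F_1$ be the upper block of $F$. Since $F_1^TF_1=I-Z^T(I-EE^T)Z$, this block is nonsingular, with polar decomposition $F_1=RS$, and
\[
S^{-1}=\sum_{j\ge0}\binom{2j}{j}4^{-j}\bigl(Z^T(I-EE^T)Z\bigr)^j .
\]
The matrix
\[
V=(E+Z)S^{-1}-E=\begin{bmatrix}R-I\\F_2S^{-1}\end{bmatrix}
\]
is thus a series with one word in each positive degree and coefficients at most $1$. It is dominated by $v(z)=z/(1-z)$. In particular $\|R-I\|_2\le r/(1-r)<1$, so $F\in\cD$.

In both variants, $\rho^{-1}(R)=(R-I)+\sum_{j\ge2}\alpha_j(R-I)^j$ with $|\alpha_j|\le1$. Hence
\[
X=V+E\sum_{j\ge2}\alpha_j(E^TV)^j
\]
is dominated by $v/(1-v)=z/(1-2z)$.

Differentiate a word of degree $j$ exactly $l$ times, where $1\le l\le k$. Each term of the Leibniz expansion contains a differentiated factor. Estimate one such factor in the Frobenius norm and all other factors in the spectral norm. This shows that the Frobenius norm of the derivative is at most $l!\,\nu^l$ times the coefficient of $u^l$ in $\zeta(u)^j$, where $\zeta(u)=r+u/(1-u)$. Since $r<\frac12$, these bounds are summable against the coefficients of $z/(1-2z)$, uniformly on $\mathcal I$. So the series for $X$ may be differentiated term by term. Finally,
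\[
\frac{\zeta(u)}{1-2\zeta(u)}
=\frac12\cdot\frac{1-u}{(1-2r)-(3-2r)u}-\frac12
=\frac r{1-2r}+\sum_{l\ge1}\frac{(3-2r)^{l-1}}{(1-2r)^{l+1}}\,u^l .
\]
Therefore $\|X^{(k)}\|_F\le k!\,\nu^k(3-2r)^{k-1}(1-2r)^{-k-1}$. Insert this into \eqref{eq:interp} with $\beta=1$.
\end{proof}

For example, consider cubic Hermite interpolation at the endpoints of an interval of length $h$, with the first sample as anchor. If the derivative bounds hold for $k=4$ and $\nu h<\frac12$, we may take $r=\nu h$. Since $\omega\le h^4/16$, we obtain
\[
\dist_1(F(t),\tilde F(t))\le\frac{27}{16}\,\frac{(\nu h)^4}{(1-2\nu h)^5}.
\]

\section{Concluding remarks}\label{sec:concl}

The worst-case error amplification of the polar-light retraction is given exactly by Theorem~\ref{thm:main}, for all $n>p\ge2$ and all $\beta$-metrics. For the two standard metrics, the global Lipschitz constants are as follows.
\begin{center}
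\begin{tabular}{lcc}
\hline
&Euclidean metric&canonical metric\\
\hline
polar-light, both variants&$1$&$\sqrt{z_{1/2}}\approx1.0765$\\
Cayley retraction&in $[\sqrt{9/8},\,9/8]$&$1$\\
\hline
\end{tabular}
\end{center}
Each retraction is nonexpansive under exactly one $\beta$-metric, namely the one for which it is of second order. Under that metric, error bounds in coordinates hold on the manifold without any loss. Proposition~\ref{prop:twist} provides a retraction with this property and a closed-form inverse for every $\beta<1$.

We have not determined the exact constant of the Cayley retraction for $\beta\ne\frac12$; Theorem~\ref{thm:cay} only encloses it. We also make no claim that the constants in Theorem~\ref{thm:apriori} are optimal.

\end{document}
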